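# On the Identifiability of Causal Location-Scale Noise Models via a Conserved Score

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the identifiability of location-scale noise models (LSNMs), $Y=f(X)+g(X)N$ with $N$ independent of $X$. Immer et al. (2023) showed that a distribution admitting such a model in both directions must solve a partial differential equation (PDE). We give a short proof of their theorem under the same assumptions. The score of the effect, multiplied by $g$, stays constant when the cause varies and the noise is held fixed, and one application of the chain rule turns this fact into the PDE. The proof needs no Jacobian matrix, no elimination of noise derivatives, and no transport equation. We also make precise why the non-identifiable cases are exceptional. For a fixed mechanism, they require four values of the score of the cause to satisfy one non-trivial polynomial equation.

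## 1 Introduction

The joint distribution of two variables does not by itself reveal which one causes the other. It can do so once the causal mechanism is confined to a class that is small enough for a model to exist in one direction only. Results of this type are known for linear models with non-Gaussian noise (Shimizu et al., 2006), non-linear additive noise models (ANMs; Hoyer et al., 2009), and post-nonlinear models (Zhang & Hyvärinen, 2009).

We consider LSNMs, in which the cause controls both the location and the scale of the effect. Their basic identifiability result is a PDE that holds whenever a backward model exists (Immer et al., 2023, Theorem 1; see also Strobl & Lasko, 2023). The equation has five terms and involves both models, which raises two questions. How little computation is needed to *derive* it? In what sense does it make backward models *exceptional*?

**Contributions.** In Sec. 2, we obtain the PDE as the derivative of a single conserved quantity. This proves the theorem of Immer et al. at full strength. In Sec. 3, we recover its known consequence, that the log density of $Y$ lies in a two-dimensional affine space, and show that this space reduces to a single density when $g$ is not constant. We then give a genericity statement that covers all backward models at once. Sec. 4 compares the argument with earlier ones and credits the ideas it uses. Complete proofs are in Appendix A.

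## 2 Identifiability of LSNMs

We first fix the model class.

**Definition 1 (Location-Scale Noise Model).** A pair of real random variables follows an LSNM from $X$ to $Y$ if $Y=f(X)+g(X)N_Y$ for some $f:\mathbb R\to\mathbb R$, some $g:\mathbb R\to(0,\infty)$, and some $N_Y$ independent of $X$.

The direction is identifiable if there is no LSNM from $Y$ to $X$. The following theorem gives a necessary condition for such a backward model.

**Theorem 1 (Immer et al., 2023).** *Let $(X,Y)$ follow an LSNM in each direction,*
$$
\begin{aligned}
Y&=f(X)+g(X)N_Y, & X&\perp\!\!\!\perp N_Y,\\
X&=h(Y)+k(Y)N_X, & Y&\perp\!\!\!\perp N_X.
\end{aligned}
$$
*Suppose that $f,g,h,k$, the log density $\nu_1$ of $Y$, and the log density $\nu_2$ of $N_X$ are twice differentiable. Put*
$$
\nu_{X|Y}(x|y)=\nu_2\!\left(\frac{x-h(y)}{k(y)}\right)-\log k(y),
\qquad
G(x,y)=g(x)f'(x)+g'(x)\,[y-f(x)].
$$
*Then, at every $(x,y)$ with $G(x,y)\ne0$,*
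$$
0=\nu_1''+\frac{g'}{G}\,\nu_1'
+\frac{\partial^2\nu_{X|Y}}{\partial y^2}
+\frac{g}{G}\,\frac{\partial^2\nu_{X|Y}}{\partial y\,\partial x}
+\frac{g'}{G}\,\frac{\partial\nu_{X|Y}}{\partial y}.
\tag{1}
$$

To see where Eq. (1) comes from, write $\ell(x,y)=\nu_1(y)+\nu_{X|Y}(x|y)$ for the joint log density, and denote its partial derivatives by subscripts. The quantity
$$
g(x)\,\ell_y\big(x,\,f(x)+g(x)n\big)
\tag{2}
$$
is the score, that is, the derivative of the log density, of $N_Y$ at $n$ given $X=x$. By independence, it does not depend on $x$. Setting its $x$-derivative to zero gives
$$
g'\,\ell_y+g\,\ell_{xy}+G\,\ell_{yy}=0,
\tag{3}
$$
which is Eq. (1) multiplied by $G$. This is the whole argument. Appendix A adds only the continuity step that makes it valid at every point.

The backward model serves only to provide a twice differentiable $\ell$. Hence Eq. (3) holds for every LSNM with differentiable $f,g$ and a twice differentiable joint log density, including at points where $G=0$.

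## 3 Non-Identifiable Cases

Theorem 1 is usually read as saying that backward models are rare. To justify this, observe that $\partial_yG=g'$, so that Eq. (3) can be written as
$$
\partial_y\big(g\,\ell_x+G\,\ell_y\big)=0.
\tag{4}
$$
Strobl & Lasko (2023) solve a linear ordinary differential equation to confine $\nu_1$ to a two-dimensional affine space. This conclusion, and a sharper one, can be read off from Eq. (4).

**Corollary 1.** *In the setting of Theorem 1, suppose that $G(x_0,\cdot)$ is not identically zero for some $x_0$. Given $f$, $g$ and $\nu_{X|Y}$, the log density $\nu_1$ lies in a two-dimensional affine space. If $g'(x_0)\neq0$, it is uniquely determined.*

Corollary 1 treats the backward conditional as given. By exchanging the roles of $X$ and $Y$ in Eq. (4), we obtain a condition in which the backward model does not appear.

**Corollary 2.** *Fix twice differentiable $f$ and $g>0$, not both constant, and a differentiable log density $\nu$ of $N_Y$. There are distinct points $x_1,\dots,x_4$ and a non-zero polynomial $D$ of degree at most two, depending only on $(f,g,\nu)$, with the following property. If $X$ has a differentiable log density $\xi$ and a backward model as in Theorem 1 exists, then*
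$$
D\big(\xi'(x_1),\dots,\xi'(x_4)\big)=0.
$$

The zeros of $D$ form a closed Lebesgue null set in $\mathbb R^4$. The four values $\xi'(x_i)$ can be varied freely by adding small smooth bumps to $\xi$ and renormalizing. Thus, an arbitrarily small change in the distribution of the cause excludes all backward models of Theorem 1. They remain excluded under any further change that moves the four values sufficiently little.

## 4 Related Work

Deriving a differential equation from the existence of a backward model goes back to Hoyer et al. (2009), whose genericity result for ANMs is the model for Corollary 2. The case of Eq. (1) with constant $g$ is Lemma 1 of Janzing & Steudel (2010). For LSNMs, Khemakhem et al. (2021) describe the exceptional cases under Gaussian noise, and Xia et al. (2026) complement the PDE with conditions for bounded variables.

We know of three earlier routes to Eq. (1). Immer et al. (2023), following Zhang & Hyvärinen (2009) and Lin (1998), use the fact that the log density of independent variables is additively separable. We start from the same fact. They then change variables from $(x,n_Y)$ to $(y,n_X)$, compute the Jacobian determinant, and expand a mixed derivative in terms of $\nu_1,\nu_2,f,g,h,k$. Finally, they expand Eq. (1) as well and match the two expressions. Our proof has neither this change of variables nor the two expansions.

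Strobl & Lasko (2023) differentiate the forward factorization of $\ell$ and, as we do, insert the backward factorization only at the end. With $\nu$ the log density of $N_Y$, the forward computation amounts to deriving
$$
\ell_y=\frac{\nu'}{g},\qquad
\ell_{yy}=\frac{\nu''}{g^2},\qquad
\ell_{xy}=-\frac{G\,\nu''}{g^3}-\frac{g'\,\nu'}{g^2},
$$
and eliminating $\nu'$ and $\nu''$. Holding the noise fixed makes this system unnecessary. The quotient $(y-f(x))/g(x)$ is never differentiated, and nothing is left to eliminate.

Xi et al. (2025) view a causal model as a flow along the curves of constant noise and use the continuity equation of measure transport. For an LSNM, their identity reads $\ell_x+(G/g)\ell_y=\xi'-g'/g$. It is an integrated form of Eq. (4), so a further differentiation gives Eq. (1). We use the same curves but differentiate in the noise first. This removes the density of the cause and the volume factor at once and leaves the single term (2), so the continuity equation need not be established. Xi et al. also give a non-identifiability criterion that is uniform over LSNMs, and we claim no priority for that aspect of Corollary 2.

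The relation between the score of the effect and the score of the noise is also known. Montagna et al. (2023) use it to find leaves in ANMs, and Lin et al. (2024) study the score of the effect under symmetric heteroscedastic noise. Our simplification consists in recognizing Eq. (1) as the derivative of this relation at fixed noise.

## 5 Conclusion

We showed that the identifiability equation for LSNMs expresses the conservation of a rescaled score, which reduces its proof to one use of the chain rule. The resulting form of the equation also shows that, for every smooth non-constant mechanism, the direction is identifiable for a generic distribution of the cause. We have not classified the remaining exceptional distributions.

## A Theoretical Results

The joint log density $\ell=\nu_1+\nu_{X|Y}$ is a composition of twice differentiable maps, so it is twice differentiable on $\mathbb R^2$. The chain rule therefore applies to its first derivatives, and $\ell_{xy}=\ell_{yx}$. Continuity of the second derivatives is not needed.

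**Theorem 1 (restated).** *If $(X,Y)$ follows an LSNM in each direction and $f,g,h,k,\nu_1,\nu_2$ are twice differentiable, then Eq. (1) holds wherever $G\neq0$.*

**Proof:** The pair $(X,N_Y)$ has the positive continuous density
$$
q(x,n)=g(x)\exp\ell\big(x,\,f(x)+g(x)n\big).
$$
The identity $q(x,n)\,q(\tilde x,\tilde n)=q(\tilde x,n)\,q(x,\tilde n)$ holds almost everywhere by independence, and hence everywhere by continuity. Its logarithmic derivative in $n$ shows that
$$
\partial_n\log q(x,n)=g(x)\,\ell_y\big(x,\,f(x)+g(x)n\big)
$$
does not depend on $x$. Differentiating in $x$ gives, at $y=f(x)+g(x)n$,
$$
0=g'\,\ell_y+g\,\ell_{xy}+\underbrace{g\,(f'+g'n)}_{=\,G(x,y)}\,\ell_{yy}.
$$
Since $g>0$, every $(x,y)$ arises in this way, which proves Eq. (3). Dividing by $G$ and inserting $\ell=\nu_1+\nu_{X|Y}$ gives Eq. (1). $\square$

**Corollary 1 (restated).** *If $G(x_0,\cdot)\not\equiv0$, then $f$, $g$ and $\nu_{X|Y}$ confine $\nu_1$ to a two-dimensional affine space. They determine $\nu_1$ if $g'(x_0)\ne0$.*

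**Proof:** By Eq. (4), there is a constant $c$ such that, for all $y$,
$$
G(x_0,y)\,\big[\nu_1'(y)+\partial_y\nu_{X|Y}(x_0|y)\big]
=c-g(x_0)\,\partial_x\nu_{X|Y}(x_0|y).
\tag{5}
$$
If $g'(x_0)=0$, then $G(x_0,\cdot)$ is a non-zero constant, and Eq. (5) determines $\nu_1$ up to an affine function of $y$.

If $g'(x_0)\neq0$, then $G(x_0,\cdot)$ has exactly one zero $y_*$. Evaluating Eq. (5) at $y_*$ determines $c$. The equation then determines $\nu_1'$ away from $y_*$, and continuity determines it at $y_*$. The additive constant in $\nu_1$ is fixed by $\int e^{\nu_1}=1$. $\square$

**Corollary 2 (restated).** *For $(f,g,\nu)$ as in Sec. 3, there are distinct $x_1,\dots,x_4$ and a non-zero polynomial $D$ of degree at most two such that $D(\xi'(x_1),\dots,\xi'(x_4))=0$ whenever the cause with log density $\xi$ admits a backward model as in Theorem 1.*

**Proof:** Let
$$
\lambda(x,y)=\nu\!\left(\frac{y-f(x)}{g(x)}\right)-\log g(x)
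$$
be the log density of $Y$ given $X=x$. There is a $y_0$ for which $s(x)=\lambda_y(x,y_0)$ is not constant. Otherwise, the densities $e^{\lambda(x,\cdot)}$ would all be proportional, hence equal. The law of $f(x)+g(x)N_Y$ would then not depend on $x$, and comparing two quantiles would make both $f$ and $g$ constant.

Choose distinct $x_1,\dots,x_4$ with $s(x_1)\ne s(x_2)$. For $z\in\mathbb R^4$, put $u_i=z_i+\lambda_x(x_i,y_0)$ and
$$
D(z)=\det\big[\;1,\;\;s(x_i),\;\;u_i,\;\;x_iu_i\;\big]_{i=1}^4 .
$$
This polynomial has degree at most two and depends only on $(f,g,\nu)$. It is non-zero, because at $(u_1,\dots,u_4)=(0,0,1,1)$ it equals $(s(x_2)-s(x_1))(x_4-x_3)$.

Now suppose that a backward model exists. Then $\ell=\xi+\lambda$, as both sides are continuous log densities of $(X,Y)$. Eq. (4), applied to the backward model, states that
$$
k(y_0)\,\ell_y(x,y_0)+\big(k(y_0)h'(y_0)+k'(y_0)\,[x-h(y_0)]\big)\,\ell_x(x,y_0)
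$$
is constant in $x$. Here $\ell_y(x,y_0)=s(x)$, and $\ell_x(x,y_0)$ equals $u(x):=\xi'(x)+\lambda_x(x,y_0)$. Since $k(y_0)>0$, the functions $1$, $s(x)$, $u(x)$ and $x\,u(x)$ are linearly dependent. Hence $D$ vanishes at $z_i=\xi'(x_i)$. $\square$
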